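\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the MaxSketch Theorem:\\
Robust Distinct Counting via Stochastic Domination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counting the distinct objects in a stream is harder when two observations of
one object are close but not equal. Tsikouras, Caramanis and Tzamos proved
that, if the observations form tight clusters around nearly orthogonal centers,
then the average of $O(\eps^{-2}\log(2/\delta))$ Gaussian projection maxima
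determines the number of clusters within a factor $1+\eps$, with probability
$1-\delta$. Their proof relies on a superconcentration theorem that comes from
hypercontractivity. We give a two-page proof of the full statement, with
explicit constants, whose only outside ingredient is Slepian's inequality. The
maximum over the centers is trapped, in distribution, between two small
perturbations of a maximum of independent Gaussians. For independent Gaussians,
a single number bounds both the fluctuations of the maximum and the growth of
its mean, and it cancels from the number of projections.
\end{abstract}

\section{Introduction}

The classical sketches for distinct counting hash every item and keep a few
extreme values \cite{FM85,FFGM07}. They ignore repetitions because equal items
have equal hashes. Two photographs of one face are not equal, so such a sketch
counts them twice. For arbitrary noisy data the difficulty cannot be avoided:
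on streams of length $n$, a $1.1$-approximation needs $\Omega(\sqrt n)$ bits
\cite{Zha25}.

Tsikouras, Caramanis and Tzamos \cite{TCT26} showed that well-clustered data
behave much better. Their algorithm, MaxSketch, uses a number of Gaussian
projections that depends only on the accuracy and the confidence. The algorithm
takes one line to state. Its analysis takes eight auxiliary results and a
six-step final argument, and at the decisive point it quotes a
superconcentration theorem of Tanguy \cite{Tan15}. This suggests a question:

\medskip
\emph{Can the guarantee for MaxSketch be proved directly, without the theory of
superconcentration and without losing a logarithmic factor?}
\medskip

We show that it can.

\subsection{Where the difficulty lies}

MaxSketch records the largest projection of the stream on each of $m$ Gaussian
vectors and averages these $m$ \emph{registers}. When the number of clusters
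grows from $k$ to $(1+\eps)k$, the mean of a register grows by about
$\eps/\sqrt{\log k}$. Concentration for Lipschitz functions bounds the
fluctuations of a register only by a constant, which costs a factor $\log k$ in
$m$. To remove this factor one has to show that the fluctuations shrink with
$k$ as fast as the signal does, even though the projections of different
centers are correlated.

\subsection{Theoretical guarantees}

\textbf{Informal Theorem~\ref{thm:main} (\cite{TCT26}).}
If the clusters are tight and their centers are nearly orthogonal, then a fixed
nondecreasing function of the average of $O(\eps^{-2}\log(2/\delta))$ registers
lies between $k$ and $(1+\eps)k$ with probability at least $1-\delta$.

\medskip
Our proof rests on two observations. The first is that the correlations can be
removed \emph{before} any concentration is proved. Let $M$ be the maximum of
$k$ jointly Gaussian standard variables with correlations in $[-\rho,\rho]$,
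let $Y$ be the maximum of $k$ independent ones, and let $Z$ be a further
independent standard Gaussian. Slepian's inequality gives, in the stochastic
order,
\begin{equation}\label{eq:sandwich}
\sqrt{1-\rho}\,Y+\sqrt\rho\,Z\;\preceq\;M,
\qquad
M+\sqrt\rho\,Z\;\preceq\;\sqrt{1+\rho}\,Y .
\end{equation}
So $M$ inherits its location and both of its tails from $Y$, whose distribution
function is explicit.

The second is that signal and fluctuation need only be compared with each
other. Let $a$ be the $(1-1/k)$-quantile of the standard Gaussian, and let $h$
be $k$ times the Gaussian density at $a$. The tails of $Y-a$ decay at rate at
least $h$, so $Y$ fluctuates by $O(1/h)$. The density of $Y$ to the right of
$a$ is at most $h$, and this makes the signal $\Omega(\eps/h)$. The ratio is
$\Omega(\eps)$ for every $k\ge2$.

\subsection{Contributions}

\begin{itemize}
\item \textbf{A short proof} of the main theorem of \cite{TCT26} (Theorem~4.4
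there), including its $O(\eps^{-1}\log n)$ thresholds.
Table~\ref{tab:compare} compares it with the original proof, which is the only
earlier one we know. We use no Mills-ratio estimates and no separate argument
for small $k$.
\item \textbf{Explicit constants, under slightly weaker hypotheses.} One factor
$\log n$ in each geometric condition is replaced by $\log k$.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{The two proofs. Numbers in the middle column refer to \cite{TCT26}.}
\label{tab:compare}
\begin{tabular}{@{}p{0.19\linewidth}p{0.44\linewidth}p{0.29\linewidth}@{}}
\toprule
Task & Original proof & This proof\\
\midrule
Maximum over the centers &
Sudakov--Fernique, Lipschitz concentration, a bound on the law of the argmax
via Slepian, and Tanguy's theorem (B.2, B.3, B.6, B.7) &
Two tangent lines, and \eqref{eq:sandwich}\\ \addlinespace
Noise and averaging &
A bound on the mean, Orlicz norms, and Bernstein's inequality (B.1, B.8) &
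A union bound, and Markov's inequality\\ \addlinespace
Growth of the mean &
Truncation and integrated hazard-rate estimates (B.4, B.5) &
One change of variable\\ \addlinespace
Estimator &
Separate threshold gaps and boundary cases (B.9) &
Monotonicity of the mean\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\paragraph{Distinct counting.}
Probabilistic counting goes back to Flajolet and Martin \cite{FM85}. Clifford
and Cosma \cite{CC12} prove exponential error bounds for an estimator built
from maxima of hash values. Streams with near-duplicates are studied in
\cite{CZ16,Zha25}. The model, the sketch and the theorem treated here are due
to \cite{TCT26}. From that paper we also keep the division of the analysis into
correlation, noise and signal, and the use of a geometric grid of outputs.

\paragraph{Concentration of Gaussian maxima.}
That weakly correlated maxima fluctuate on the scale $1/\sqrt{\log k}$ is
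known. Tanguy \cite[Theorem~5 and Proposition~7]{Tan15} proves exponential
tails on this scale by Chatterjee's hypercontractive method \cite{Cha14}. For
independent samples, Boucheron and Thomas \cite{BT12} derive concentration from
a monotone hazard rate, and our tangent-line bound for the upper tail is an
elementary use of the same idea. The bound $h\le\sqrt{2\log k}$ is a standard
estimate that they also use, and the argument for $\E Y\le h$ is that of Lai
and Robbins \cite{LR76}. Writing differences of expected maxima as integrals of
powers of the distribution function is classical \cite{DN03}. We prove all that
we need of these facts.

\paragraph{Gaussian comparison.}
Comparison with an equicorrelated vector, the left half of
\eqref{eq:sandwich}, goes back to Slepian \cite{Sle62} and Berman; see
\cite{LY22} for its history and for sharp lower-tail bounds. Adding a common
Gaussian to equalize variances, as in the right half, is also a standard
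device. Both reference vectors appear in \cite{TCT26}, where they are used to
compare means, and the equicorrelated one also to check a hypothesis of
Tanguy's theorem. We apply the comparison to exponential moments, which makes
that theorem unnecessary.

\section{Problem Setting}

We work in the model of \cite{TCT26}, writing $k$ for the unknown count.
Logarithms are natural.

\begin{definition}[Clusterable stream]\label{def:cluster}
Let $\eta\in(0,1)$ and $\rho\in[0,1)$. Unit vectors
$\tilde x_1,\dots,\tilde x_n\in\R^d$ form an
\emph{$(\eta,\rho)$-clusterable stream with $k$ centers} if, for some unit
vectors $x^{(1)},\dots,x^{(k)}$ and some map $i\mapsto r(i)$ of $[n]$ onto
$[k]$,
\[
\langle\tilde x_i,x^{(r(i))}\rangle\ge1-\eta/2\quad(i\in[n]),
\qquad
|\langle x^{(r)},x^{(s)}\rangle|\le\rho\quad(r\ne s).
\]
\end{definition}

The first condition is the same as $\|\tilde x_i-x^{(r(i))}\|^2\le\eta$.

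\section{MaxSketch and Its Estimator}

\begin{definition}[MaxSketch \cite{TCT26}]\label{def:sketch}
For independent $w_1,\dots,w_m\sim\mathcal N(0,I_d)$, the \emph{MaxSketch
statistic} of the stream is
\[
S=\frac1m\sum_{j=1}^m\max_{i\le n}\langle w_j,\tilde x_i\rangle .
\]
\end{definition}

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution
function. For real $t>0$, let
\[
\mu(t)=\int_{\R}x\,t\,\varphi(x)\,\Phi(x)^{t-1}\,dx
\]
be the mean of the law with distribution function $\Phi^t$. For integer $t$ it
is the expected maximum of $t$ independent standard Gaussians. Integration by
parts gives
\begin{equation}\label{eq:diff}
\mu(t')-\mu(t)=\int_{\R}\bigl(\Phi(x)^{t}-\Phi(x)^{t'}\bigr)\,dx ,
\end{equation}
so $\mu$ is increasing. The estimator inverts $\mu$ on a grid.

\begin{definition}[Estimator]\label{def:est}
Put $\beta=\eps/4$, and for integers $\ell\ge0$ put $t_\ell=(1+\beta)^\ell$ and
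$\theta_\ell=\mu((1-\beta)t_\ell)$. The estimate is
\[
\widehat k=\min\Bigl(\{n\}\cup\{\lfloor t_\ell\rfloor: S\le\theta_\ell\}\Bigr).
\]
\end{definition}

\section{Theoretical Guarantees}\label{sec:theory}

Fix $k\ge2$ and set
\[
a=\Phi^{-1}(1-1/k)\ge0,\qquad h=k\,\varphi(a).
\]
We measure every error in units of $1/h$. Three lemmas control (i) the maximum
over the centers, (ii) the effect of noise, and (iii) the growth of $\mu$.

\subsection{Gaussian maxima over the centers}

One inequality bounds both the bias caused by correlation and the fluctuations.

\begin{lemma}[Exponential moments]\label{lem:mgf}
Let $(G_1,\dots,G_k)$ be a centered Gaussian vector with unit variances and
$|\E G_rG_s|\le\rho$ for $r\ne s$, where $\rho\log k\le1/2$. Then
$M=\max_rG_r$ satisfies
\[
\E\,e^{\lambda h(M-\mu(k))}\le\exp\bigl(|\lambda|\rho h^2+8\lambda^2\bigr)
\qquad\text{for }|\lambda|\le1/3 .
\]
\end{lemma}

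\subsection{Noise within the clusters}

Let $T=\frac1m\sum_{j=1}^m\max_{r\le k}\langle w_j,x^{(r)}\rangle$ be the
MaxSketch statistic of the centers.

\begin{lemma}[Noise]\label{lem:noise}
For an $(\eta,\rho)$-clusterable stream of length $n\ge2$,
\[
\Pr\bigl(|S-T|>2\sqrt{\eta\log n}\,\bigr)\le2n^{-m}.
\]
\end{lemma}

\subsection{Separating nearby counts}

\begin{lemma}[Gap]\label{lem:gap}
For $\beta\in(0,1)$, both $\mu((1+\beta)k)-\mu(k)$ and
$\mu(k)-\mu((1-\beta)k)$ are at least $\beta/(12h)$.
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Main counting theorem}

\begin{theorem}[Counting the clusters]\label{thm:main}
Let $\eps\in(0,1/2]$ and $\delta\in(0,1)$. Consider an
$(\eta,\rho)$-clusterable stream of length $n$ with $2\le k\le n$ centers, and
suppose that
\[
\rho\le10^{-3}\,\frac{\eps}{\log k},\qquad
\eta\le10^{-6}\,\frac{\eps^2}{\log k\,\log n},\qquad
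m\ge10^{6}\,\frac{\log(2/\delta)}{\eps^2}.
\]
Then the estimate of Definition~\ref{def:est} satisfies
$k\le\widehat k\le(1+\eps)k$ with probability at least $1-\delta$.
\end{theorem}

\begin{remark}[Estimator]\label{rem:est}
The set in Definition~\ref{def:est} shrinks as $S$ grows. Hence $\widehat k$ is
a nondecreasing function of $S$, and this function is determined by $n$ and
$\eps$. Only the $O(\eps^{-1}\log n)$ thresholds with $t_\ell<n$ affect it.
\end{remark}

Theorem~4.4 of \cite{TCT26} assumes $\rho\le c_\rho\eps/\log n$,
$\eta\le c_\eta\eps^2/(\log n)^2$ and $m\ge C\eps^{-2}\log(2/\delta)$, and
asserts the same guarantee for an explicit nondecreasing function of $S$. Since
$k\le n$, it follows from Theorem~\ref{thm:main} with $c_\rho=10^{-3}$,
$c_\eta=10^{-6}$ and $C=10^6$. Theorem~\ref{thm:main} is proved in
Appendix~\ref{app:main}.

\section{Limitations}

What is new here is the proof. The gain in the hypotheses is a by-product, and
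we do not claim that the original method could not give it. Our thresholds
differ from those of \cite{TCT26}, and our constants are not optimized.
Lemma~\ref{lem:mgf} is made for this application and does not replace Tanguy's
theorem, which covers far more general covariances.

\section{Conclusion}

The number of projections in MaxSketch is independent of $k$ because the same
length $1/h$ bounds the fluctuations of a register from above and its response
to a change in $\log k$ from below. For orthogonal centers this is a
calculation in one variable. Slepian's inequality extends it to nearly
orthogonal centers, and a union bound extends it to noisy observations.

\appendix

\section{Proofs}

\subsection{Preliminaries and the three lemmas}\label{app:lemmas}

\paragraph{Slepian's inequality.}
Write $A\preceq B$ if $\Pr(A>x)\le\Pr(B>x)$ for all $x$. This implies
$\E e^{sA}\le\E e^{sB}$ and $\E e^{-sB}\le\E e^{-sA}$ for $s\ge0$. The one
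result we quote is the following \cite{Sle62}, \cite[Section~7.2]{Ver18}.
\begin{quote}\itshape
If $U$ and $U'$ are centered Gaussian vectors in $\R^k$ with
$\E U_r^2=\E (U'_r)^2$ and $\E U_rU_s\ge\E U'_rU'_s$ for all $r,s$, then
$\max_rU_r\preceq\max_rU'_r$.
\end{quote}

\paragraph{Notation.}
Let $Z,Z_1,\dots,Z_k$ be standard Gaussians, independent of each other and of
everything else. Then $Y=\max_rZ_r$ has distribution function $F=\Phi^k$ and
mean $\mu(k)$. We have
\begin{equation}\label{eq:size}
0\le\mu(k)\le h\le\sqrt{2\log k}.
\end{equation}
Indeed, $\Pr(Z>a)=1/k$, so $h=\E[Z\mid Z>a]$. Taking expectations in
$Z_1\le Y\le a+\sum_r(Z_r-a)_+$ gives the first two inequalities. The third
follows from Jensen's inequality:
$e^{h^2}\le\E[e^{hZ}\mid Z>a]\le k\,e^{h^2/2}$.

\begin{proof}[Proof of Lemma~\ref{lem:mgf}]
\emph{Independent case.}
The ratio $\Phi(x)/\varphi(x)=\int_0^\infty e^{xs-s^2/2}\,ds$ increases with
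$x$. So $\log\Phi$ is concave, and by symmetry so is $\log(1-\Phi)$. Each lies
below its tangent line at $a$, and therefore, for $t\ge0$,
\begin{align*}
\Pr(Y>a+t)&\le k\bigl(1-\Phi(a+t)\bigr)
 \le k\bigl(1-\Phi(a)\bigr)e^{-ht}=e^{-ht},\\
\Pr(Y<a-t)&=\Phi(a-t)^k\le\Phi(a)^k\,e^{-ht/\Phi(a)}\le e^{-ht}.
\end{align*}
Thus $V=h(Y-a)$ satisfies $\Pr(|V|>t)\le2e^{-t}$, and so $\E|V|^p\le2\,p!$ for
integers $p\ge1$. For $|\lambda|\le1/2$ the exponential series gives
$\E e^{\lambda V}\le1+\lambda\E V+2\sum_{p\ge2}|\lambda|^p
\le\exp(\lambda\E V+4\lambda^2)$, that is,
\begin{equation}\label{eq:iid}
\E e^{\lambda hY}\le\exp\bigl(\lambda h\mu(k)+4\lambda^2\bigr)
\qquad(|\lambda|\le1/2).
\end{equation}

\emph{General case.}
The hypothesis and \eqref{eq:size} give $\rho<1$ and $\rho h^2\le1$. The vector
$(\sqrt{1-\rho}\,Z_r+\sqrt\rho\,Z)_r$ has unit variances and covariances
$\rho\ge\E G_rG_s$. The vector $(G_r+\sqrt\rho\,Z)_r$ has the same variances as
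$(\sqrt{1+\rho}\,Z_r)_r$ and has covariances $\E G_rG_s+\rho\ge0$. Slepian's
inequality therefore gives both halves of \eqref{eq:sandwich}. Let
$0\le\lambda\le1/3$, so that $\lambda\sqrt{1+\rho}\le1/2$. By
\eqref{eq:sandwich}, \eqref{eq:iid} and $\E e^{sZ}=e^{s^2/2}\ge1$,
\begin{align*}
\E e^{\lambda hM}
&\le\E e^{\lambda h(M+\sqrt\rho Z)}\le\E e^{\lambda h\sqrt{1+\rho}\,Y}
 \le\exp\bigl(\lambda h\sqrt{1+\rho}\,\mu(k)+8\lambda^2\bigr),\\
\E e^{-\lambda hM}
&\le\E e^{-\lambda h(\sqrt{1-\rho}\,Y+\sqrt\rho Z)}
 \le\exp\bigl(-\lambda h\sqrt{1-\rho}\,\mu(k)+4\lambda^2
 +\tfrac12\rho h^2\lambda^2\bigr).
\end{align*}
The lemma follows, because $|\sqrt{1\pm\rho}-1|\le\rho$ and
$0\le\mu(k)\le h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Choose one observation for each register. Then $S$ is the maximum of
$\frac1m\sum_j\langle w_j,\tilde x_{i_j}\rangle$ over
$(i_1,\dots,i_m)\in[n]^m$. Since every center has an observation, $T$ is the
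same maximum with $x^{(r(i_j))}$ in place of $\tilde x_{i_j}$. Hence
\[
|S-T|\le\max_{(i_1,\dots,i_m)\in[n]^m}
\Bigl|\frac1m\sum_{j=1}^m
\bigl\langle w_j,\tilde x_{i_j}-x^{(r(i_j))}\bigr\rangle\Bigr| .
\]
Each of these $n^m$ averages is a centered Gaussian of variance at most
$\eta/m$. It exceeds $2\sqrt{\eta\log n}$ in absolute value with probability at
most $2e^{-2m\log n}=2n^{-2m}$. Take a union bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
By \eqref{eq:diff} the two differences are $\int F(1-F^\beta)\,dx$ and
$\int F^{1-\beta}(1-F^\beta)\,dx$. Both are at least $\beta\int F(1-F)\,dx$,
because $F^{1-\beta}\ge F$ and, by Bernoulli's inequality,
$1-F^\beta\ge\beta(1-F)$. For $x\ge a\ge0$ we have
$F'(x)\le k\varphi(x)\le h$, and $F(a)=(1-1/k)^k\le1/2$. Substituting $y=F(x)$,
\[
\int_{\R}F(1-F)\,dx\ge\frac1h\int_a^\infty F(1-F)\,F'\,dx
\ge\frac1h\int_{1/2}^1y(1-y)\,dy=\frac1{12h}.\qedhere
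\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{Step 1: Locating $S$.}
The variable $T$ is the average of $m$ independent copies of the maximum $M$ in
Lemma~\ref{lem:mgf}, with $G_r=\langle w_1,x^{(r)}\rangle$. Put $u=\eps/100$
and $\lambda=u/16$. Markov's inequality for $e^{\pm\lambda mh(T-\mu(k))}$ gives
\[
\Pr\bigl(h|T-\mu(k)|>\rho h^2+u\bigr)\le2e^{m(8\lambda^2-\lambda u)}
=2e^{-mu^2/32}.
\]
Both $mu^2/32$ and $m\log n$ are at least $2\log(2/\delta)$. So this
probability and the one in Lemma~\ref{lem:noise} are each at most $\delta/2$.
Outside these two events, $h^2\le2\log k$ and the hypotheses on $\rho$ and
$\eta$ give
\[
h|S-\mu(k)|\le u+\rho h^2+2h\sqrt{\eta\log n}
\le(0.01+0.002+0.003)\,\eps<\frac{\eps}{48}=\frac{\beta}{12}.
\]
By Lemma~\ref{lem:gap}, with probability at least $1-\delta$,
\begin{equation}\label{eq:window}
\mu((1-\beta)k)<S<\mu((1+\beta)k).
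\end{equation}

\textbf{Step 2: Reading off the count.}
Assume \eqref{eq:window}, and recall that $\mu$ is increasing and
$\theta_\ell=\mu((1-\beta)t_\ell)$. If $S\le\theta_\ell$, then $t_\ell>k$ and
so $\lfloor t_\ell\rfloor\ge k$. Since also $n\ge k$, we get
$\widehat k\ge k$. Now let $\ell$ be the least index with
$(1-\beta)t_\ell\ge(1+\beta)k$. Then $\ell\ge1$ and $S\le\theta_\ell$, so
\[
\widehat k\le t_\ell=(1+\beta)\,t_{\ell-1}
<\frac{(1+\beta)^2}{1-\beta}\,k\le(1+4\beta)\,k=(1+\eps)\,k,
\]
where the last inequality holds because $\beta\le1/5$.
\end{proof}

\end{document}
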